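# Distribution of level velocities for the lowest levels of a disordered wire with chiral symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the distribution of the velocities with which the lowest levels of a long chiral wire respond to a random potential. The model is the isotropic white-noise wire with real or complex couplings, any number of channels and any dimerization, with random boundary conditions matched to the index of the bulk. As the length tends to infinity, the velocities of any fixed number of lowest positive levels become independent, with characteristic function $[(\kappa/2)/\sinh(\kappa/2)]^{2+\nu}$. Here $\nu$ is the Griffiths exponent of the integrated density of states. At the Dyson singularity $\nu=0$, and Fyodorov's law for ordinary wires reappears.

The response of an energy level to a weak random potential is a probe of its eigenfunction. Given the eigenfunction, the level velocity is Gaussian, with variance proportional to the inverse participation ratio (IPR). Over the ensemble it is therefore Gaussian for ergodic states, and records the fluctuations of the IPR otherwise [1,2]. For a long quasi 1D wire, Fyodorov [1] obtained from the nonlinear $\sigma$-model a universal law with characteristic function $[(\kappa/2)/\sinh(\kappa/2)]^2$, which was tested numerically in [3]. The underlying eigenfunction statistics is common to thick wires and weakly disordered chains [4]. Rigorous descriptions are now available for one channel [5].

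Wires with chiral (sublattice) symmetry leave this universality class at the band centre. Their integrated density of states behaves as $E^\nu$, up to logarithms at special points, and $\nu$ is a sawtooth function of the dimerization. At the zeros of $\nu$ the localization length diverges and the Dyson singularity appears [6–8]. For one channel, the distributions of the lowest energies are known [9], as is the relation of the low-lying states to the extrema of a random walk [10]. The averaged moments of the exact zero mode have also been computed [11]. It does not seem to have been asked what becomes of the velocity distribution in these systems.

In this Letter we prove that, for the lowest levels of a long wire, the limiting law is

$$
\langle e^{i\kappa v}\rangle=\left[\frac{\kappa/2}{\sinh(\kappa/2)}\right]^{2+\nu}. \tag{1}
$$

Each of these states consists of two distant peaks, one on each sublattice. We show that their IPRs are asymptotically independent and find their exact law, for any number of channels. The result concerns a fixed number of lowest levels of the continuum model defined below. Lattice models, and the limit $L\to\infty$ at fixed energy, are not treated. Besides the Brownian identities cited below, the proof borrows the use of isotropy from [12], fractional moments from [13], and the reduction to a few large terms from the theory of heavy-tailed matrices [14].

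Let $M(x)$ be a real ($\beta=1$) or complex ($\beta=2$) $n\times n$ matrix whose $\beta n^2$ real components are independent standard Brownian motions. Fix the dimerization $m\in\mathbb R$. Define the zero-energy transfer matrix by the Stratonovich equation

$$
dT=(\circ\, dM+m\,dx)\,T,\qquad T(0)=1,\qquad T(x,y)=T(x)T(y)^{-1}. \tag{2}
$$

The Hamiltonian on $[0,L]$ is

$$
\mathcal H=\begin{pmatrix}0&D^*\\ D&0\end{pmatrix},\qquad D=T\,\partial_x\,T^{-1}=\partial_x-M'(x)-m .
$$

Up to a gauge transformation this is the isotropic model of [8]. Its Lyapunov exponents and Griffiths exponent are

$$
\lambda_p=m+\tfrac\beta2(n+1-2p)\quad(1\le p\le n),\qquad \nu=2\min_p|\lambda_p| . \tag{3}
$$

Put $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$, and choose $k$ with $\lambda_k\ge0\ge\lambda_{k+1}$. The domain of $D$ is given by $T^{-1}u\in H^1$, $u(0)\in F$ and $u(L)\in F'$. Here $F,F'$ are uniformly distributed subspaces of dimensions $k$ and $n-k$, independent of each other and of $M$. This choice of $k$ forces no end states on the wire.

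The positive levels $E_1\le E_2\le\cdots$ have eigenfunctions $\psi_j=(u_j,w_j)/\sqrt2$, where $Du_j=E_jw_j$, $D^*w_j=E_ju_j$ and $\|u_j\|=\|w_j\|=1$. The perturbation is $\alpha V'(x)$, with $V$ an independent standard Brownian motion. We define the velocities by the first-order formula

$$
v_j=\int_0^L|\psi_j(x)|^2\,dV(x). \tag{4}
$$

Write $I(f)=\int|f|^4/(\int|f|^2)^2$. Let $\mathcal S_p$ be the law of a positive variable $I$ with $\langle e^{-\kappa^2I/2}\rangle=(\kappa/\sinh\kappa)^p$; see [15]. Below, "w.h.p." means with probability tending to one as $L\to\infty$, and random error terms are understood in probability. Equation (1) will follow from the next statement.

**Proposition.** *Fix $n,\beta,m$ and $J$, and let $L\to\infty$.*

*(a) W.h.p. the levels $E_1,\dots,E_J$ are simple and less than one. There are unit vectors $\hat u_j,\hat w_j$ $(j\le J)$, supported on $2J$ non-overlapping intervals of length at least $1/2$, that solve $D\hat u_j=0$ and $D^*\hat w_j=0$ on these intervals and satisfy*

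$$\|u_j-\hat u_j\|+\|w_j-\hat w_j\|=o(1/\log L).$$

*(b) The $2J$ numbers $I(u_j),I(w_j)$ converge in law to independent variables with law $\mathcal S_{1+\nu/2}$.*

We shall use two symmetries. The adjoint wire has transfer matrix $T(y,x)^*$ and boundary subspaces $F^\perp,F'^\perp$. Passing to it exchanges $u$ and $w$ and replaces $(m,k)$ by $(-m,n-k)$. We may therefore assume that $k\ge1$ and $\lambda:=\lambda_k=\nu/2$. The reflection $x\to L-x$ acts on $(m,k)$ in the same way. Hence the ensemble is invariant, up to irrelevant signs, under

$$
(u_j(x),w_j(x))\ \longrightarrow\ (w_j(L-x),u_j(L-x)). \tag{5}
$$

**Lemma 1.** *Let $K$ be a uniform $p$-dimensional subspace independent of $M$, and put $K(x)=T(x)K$. In suitable orthonormal frames, the restriction of $T$ to $K$ solves eq. (2) with $p$ channels and exponents $\lambda_1,\dots,\lambda_p$. It is independent of the corresponding restriction of the adjoint wire to $K^\perp$.*

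*Fix $x$, and choose a nonzero $e\in K(x)$ as a function of $K(x)$ and of data independent of $(K,M|_{[0,x]})$. Then $t\mapsto\log(|T(x-t,x)e|/|e|)$ is a standard Brownian motion with drift $-\lambda_p$, independent of $K(x)$ and of these data.*

*Proof.* The Itô drift in eq. (2) is $m_0=m+1-\beta/2$. Put $\gamma=\beta(n-p)/2$. Starting from a uniform frame $Q(0)$ of $K$ and $S(0)=1$, solve the Itô equations

$$
dQ=(1-QQ^*)\,dM\,Q-\gamma Q\,dx,\qquad dS=\big(Q^*dM\,Q+(m_0+\gamma)dx\big)S .
$$

The two noises are orthogonal, and Itô's formula gives $Q^*Q=1$ and $QS=TQ(0)$. Since $\int Q^*dM\,Q$ is a $p\times p$ Brownian matrix, $S$ is the required restriction. The adjoint restriction is driven by the complementary diagonal block of $dM$, so it is independent of $S$. For $p=1$ the calculation shows that $\log|T(x)e|$ is a Brownian motion with drift $\lambda_1$ for any fixed $e\ne0$.

A rotation $M\to OMO^*$, $Q(0)\to OQ(0)$ preserves the ensemble, fixes $S$ and rotates $Q(x)$. Thus $Q(x)$ is uniform and independent of $S$, and so $Q(x)^*e$ is independent of $S$. Finally, $S(x-t)S(x)^{-1}$ solves eq. (2) in $t$ with top exponent $-\lambda_p$, and the case $p=1$ applies to it. ∎

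In particular, the column norms of $T$ and of $T^{*-1}$ are geometric Brownian motions. Hence

$$\Gamma_i=\sup_{x,y\in[i,i+1]}\|T(x,y)\|$$

has all moments, and w.h.p. $\|T(x,y)\|\le C$ throughout the wire whenever $|x-y|\le\log^{-2}L$. Average the identity

$$u(x)=T(x,y)u(y)+E\int_y^xT(x,s)w(s)\,ds$$

and its adjoint over such $y$. This shows that all functions in part (a) of the Proposition are bounded by $C\log L$. Since $\|f\|_4^2\le\|f\|_2\|f\|_\infty$, part (a) implies

$$
\|u_j-\hat u_j\|_4+\|w_j-\hat w_j\|_4\to0 . \tag{6}
$$

The numbers $1/E_j$ are the largest singular values of $G=D^{-1}$. Let $P(x)$ be the projection onto $F(x)=T(x,0)F$ along $F'(x)=T(x,L)F'$; these subspaces are almost surely complementary. The kernel of $G$ is

$$
G(y,z)=\begin{cases}-T(y,z)P(z),&y<z,\\ T(y,z)(1-P(z)),&y>z.\end{cases} \tag{7}
$$

The *past* of $x$ consists of $M|_{[0,x]}$ and any subspaces chosen at the left end. Its *future* consists of the later increments of $M$ and of $F'$.

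**Lemma 2.** *The following statements hold for any $0\le k\le n$, uniformly in the length.*

*(a) The past of $x$, the number $\|P(x)\|$, and the family of rotation-invariant functions of the future are independent. Moreover $\mathbb P(\|P(x)\|>t)\le Ct^{-\beta}$. If $0<k<n$ and $e\in F(x)$ is a unit vector determined by the past, then $\zeta=|P(x)^*e|$ is independent of the past, and $\mathbb P(\zeta>t)\sim ct^{-\beta}$.*

*(b) If $\lambda_k>0$, then $\langle\sup\|G(y,z)\|^s\rangle\le Ce^{-c|i-j|}$ for small $s>0$. The supremum is over $y\in[i,i+1]$ and $z\in[j,j+1]$ with $y<z$. If $\lambda_{k+1}<0$, the same holds for $y>z$.*

*Proof.* Rotating the future shows that $F'(x)$ is uniform and independent of the past and of the invariants. In a basis adapted to $F(x)$, represent it as the kernel of a Gaussian $k\times n$ matrix $(X,Y)$. The nonzero rows of $P$ are then those of $(1,X^{-1}Y)$. The norm of a row of $X^{-1}$ is the inverse distance from a column of $X$ to the span of the others. Each nonzero row of $P$ thus has squared norm distributed as $1+\chi^2_{\beta(n-k)}/\chi^2_\beta$, with independent chi-squared variables. This proves (a).

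For $y<z$ we have $\|G(y,z)\|\le\Gamma_i\Gamma_j\|T(i,j)|_{F(j)}\|\,\|P(j)\|$. By Lemma 1 the $s$-th moment of the restricted propagator is at most $C\exp[(j-i)(s^2/2-s\lambda_k)]$. Hölder's inequality gives (b) for $y<z$, and reflection gives it for $y>z$. ∎

**Lemma 3.** *(a) Let $b$ be a Brownian motion on $[0,\infty)$ with drift $-\lambda<0$, and put $Z=\int_0^\infty e^{2b}$. Then $\mathbb P(\sqrt Z>t)\sim ct^{-2\lambda}$, and*

$$
\big\langle e^{-\kappa^2I(e^b)/2}\,\big|\,Z\big\rangle=\Big(\frac{\kappa}{\sinh\kappa}\Big)^{1+\lambda}\exp\frac{1-\kappa\coth\kappa}{2Z}. \tag{8}
$$

*(b) Let the law of $a$ on $[0,1]$ be absolutely continuous with respect to Wiener measure. Put $f_N(x)=e^{\sqrt N a(x/N)}$ on $[0,N]$. Then $I(f_N)$ converges in law to $\mathcal S_1$. In particular it is asymptotically independent of $a$.*

*Proof.* Part (a) combines classical facts [16,17]. The variable $1/(2Z)$ has the gamma law of shape $\lambda$. In the clock $\int_0^xe^{2b}$, the process $e^{2b}$ is a squared Bessel process of dimension $2-2\lambda$, which first hits zero at time $Z$. Given $Z$, it is a squared Bessel bridge of dimension $2+2\lambda$. After scaling, $I(e^b)$ is the integral of such a bridge from $1/Z$ to $0$ in unit time. Equation (8) is the Lévy–Pitman–Yor formula for that integral.

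For (b), let $\theta$ be the maximum point of $a$. Under Wiener measure and given $\theta$, the two sides of $a(\theta)-a(\theta+\cdot)$ are independent meanders, whose laws are absolutely continuous with respect to three-dimensional Bessel processes [18]. We may thus use a reference measure under which this path is the restriction of a two-sided Bessel process $\rho$ independent of $\theta$.

The process $\rho_N=\sqrt N\rho(\cdot/N)$ has the law of $\rho$, and $e^{-\rho}\in L^2\cap L^4$ almost surely. Hence $I(f_N)-I(e^{-\rho_N})\to0$. Asymptotically this variable depends only on $\rho$ in an arbitrarily small neighbourhood of zero. By Blumenthal's zero–one law, it converges in law to $I(e^{-\rho})$ under every absolutely continuous change of measure.

To identify the limit, write $b(x)=\lambda^{-1}\tilde b(\lambda^2x)$, where $\tilde b$ has drift $-1$, and let $\lambda\to0$. On a fixed interval $[0,t]$ the law of $\tilde b$ is absolutely continuous with respect to Wiener measure. If its global maximum is attained before $t$, the rest of the half-line contributes negligibly to $I(e^b)$. Letting $t\to\infty$ shows that $I(e^b)$ converges in law to $I(e^{-\rho})$. On the other hand $Z\to\infty$ in probability, so the average of eq. (8) tends to $\kappa/\sinh\kappa$. ∎

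We now prove the Proposition **for $\nu>0$**. Either $k=n$, so that $P=1$, or $k<n$ and $\nu\le\beta$. We call the case $k<n$, $\nu=\beta$ *balanced*. The adjoint of a balanced wire is balanced.

Consider four operators that send a vector at $x$ to the zero-energy solution through it. The operators $A_x$ on $F(x)$ and $\tilde A_x$ on $F(x)^\perp$ give the solutions of $Du=0$ and $D^*w=0$, respectively, as elements of $L^2$ to the left of $x$. The operators $A'_x$ on $F'(x)$ and $\tilde A'_x$ on $F'(x)^\perp$ give them to the right of $x$. By eq. (7),

$$
1_{<x}G1_{>x}=-A_xP(x)\tilde A_x'^{\,*},\qquad 1_{>x}G1_{<x}=A'_x(1-P(x))\tilde A_x^* . \tag{9}
$$

Choose also a uniform hyperplane $F^\circ\subset F$, and let $A^\circ_x$ be the restriction of $A_x$ to $F^\circ(x)=T(x)F^\circ$. Lemmas 1 and 3(a), applied to orthonormal bases, bound the tails of the norms:

- $\|A_x\|$ and $\|\tilde A'_x\|$ have tails $O(t^{-\nu})$;
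- $\|\tilde A_x\|$ and $\|A'_x\|$ have tails $O(t^{\nu-2\beta})$, and vanish if $k=n$;
- $\|A^\circ_x\|$ has tail $O(t^{-\nu-2\beta})$.

The norms of $A_x$, $\tilde A_x$, $P(x)$ and either primed operator are independent. Outside the balanced case, those of $P,\tilde A,A'$ have bounded moments of some order greater than $\nu$.

We repeatedly use the fact that a product of at most three independent variables with tails $O(t^{-\nu})$ has tail $O(t^{-\nu}\log^2t)$. For example, the part of the kernel $G$ with $\max(y,z)\in[i,i+1]$ has Hilbert–Schmidt norm at most $CX_i$, where

$$
X_i=\Gamma_i^2\,(1+\|A_i\|+\|\tilde A_i\|)\,\|P(i)\|,\qquad \mathbb P(X_i>t)\le Ct^{-\nu}\log^2t\quad(t\ge2). \tag{10}
$$

Introduce the scales

$$
\ell\sim e^{(\log\log L)^2},\qquad h=e^{(\log\log L)^3},\qquad t_L^\nu=L\,\ell^{-1/4},
$$

with $B=L/\ell$ an integer. We write as if $\ell$ were an integer too; otherwise replace the unit cells by cells of length $\ell/\lceil\ell\rceil$. Call an event *negligible* if its probability is $o(1/B)$. This includes events of probability at most $\ell^Ch^{-c}/L$. The argument has five steps.

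(i) *Cutting the wire.* Divide it into $B$ blocks of length $\ell$ and give each block fresh independent boundary subspaces. The block Green functions $G_r$ are independent and identically distributed. A solution of $Du=0$ on a block $[x_-,x_+]$ satisfies

$$u(y)=G_r(y,x_-)u(x_-)-G_r(y,x_+)u(x_+).$$

Applying this to $G(\cdot,z)-G_r(\cdot,z)$ gives, for $y,z$ in the block,

$$
G(y,z)-G_r(y,z)=G_r(y,x_-)G(x_-,z)-G_r(y,x_+)G(x_+,z).
$$

By Lemma 2(b) and the Cauchy–Schwarz and Markov inequalities, the kernel of $G-\bigoplus G_r$ is w.h.p. $O(L^{-2})$ outside the disjoint squares of side $4\log^2L$ centred at the points $(x_\pm,x_\pm)$. In one such square its norm is bounded by $O(\log^2L)$ variables of the form (10). It therefore exceeds $t_L$ only on a negligible event. Thus w.h.p.

$$
\Big\|G-\bigoplus_rG_r\Big\|\le2t_L . \tag{11}
$$

(ii) *Extracting a term of rank one.* In steps (ii)–(iv), $G$ refers to a single block $[0,\ell]$. Let $\tau$ be the first integer $x<\ell$ with $\max(\|A_x\|,\|\tilde A_x\|)\ge h$. Put $\tau=\ell$ if there is none, and write $G_<=1_{<\tau}G1_{<\tau}$. We *discard* a term if its norm exceeds $t_L$ only on a negligible event.

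For fixed $x$, the event $\|A_x\|\ge h$ has probability $O(h^{-\nu})$. It is independent of the three norms in the second product of eq. (9). It is also independent of $\|1_{>x}G1_{>x}\|$, which by isotropy has the law of the norm of the Green function of a wire of length $\ell-x$. Using eq. (10) and summing over $x$, we may discard both these operators at $x=\tau$ when $\|A_\tau\|\ge h$. In the same way, when $\|\tilde A_\tau\|\ge h$ we may discard $1_{>\tau}G1_{>\tau}$ and the first product.

Apart from $G_<$, what remains is the first product when $\|A_\tau\|\ge h>\|\tilde A_\tau\|$ (type I), or the second product when the roles are reversed (type II). Outside the balanced case the second product can be discarded too, since its factors have moments of order greater than $\nu$. In the balanced case type II is type I for the adjoint wire, and is treated in the same way.

For type I, let $e$ be a unit normal to $F^\circ(\tau)$ in $F(\tau)$, and put

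$$
\phi=A_\tau e,\qquad \chi=\tilde A'_\tau P(\tau)^*e .
$$

The first product differs from $-\phi\chi^*$ in norm by at most $\|A^\circ_\tau\|\|P(\tau)\|\|\tilde A'_\tau\|$. Hölder's inequality gives

$$\big\langle(1+\|A^\circ_x\|)^\nu;\ \|A_x\|\ge h\big\rangle\le Ch^{-c}.$$

Conditioning on the past and summing over $x$, we may therefore discard this difference. We may also discard $\phi\chi^*$ itself in three situations.

- If $\|\phi\|<h/2$, then $\|\phi\|\le\|A^\circ_\tau\|$, and the preceding estimate applies.
- If $\|\phi\|>h^2$, use $\|\phi\|\le(1+h)\Gamma_{\tau-1}$. This gives $\langle\|\phi\|^\nu;\|\phi\|>h^2\rangle\le C\ell/h$, and we again condition on the past.
- If $\tau>\ell-\sqrt\ell$, a union bound in eq. (9) gives probability at most $C\sqrt\ell\,t_L^{-\nu}\log^2L=o(1/B)$.

Call a block *good* if a term of rank one survives these reductions. Denote that term by $R$, and put $R=0$ in other blocks. Off a negligible event,

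$$
\|G-G_<-R\|\le Ct_L . \tag{12}
$$

For both types $\|R\|=\|\phi\|\|\chi\|$, with $\phi$ supported to the left of $\tau$ and $\chi$ to the right.

(iii) *The law of $R$.* Condition on the past of $\tau$ in a good block. Lemma 1, read from the right end, and Lemma 2(a) give

$$|\chi(\tau+t)|=\zeta e^{b(t)}.$$

Here $b$ is a Brownian motion with drift $-\lambda$, independent of $\zeta$, and $\zeta=1$ if $k=n$. Extend $b$ to the half-line. Then $\int_{\sqrt\ell}^\infty(e^{2b}+e^{4b})\le1$, except on an event of negligible probability $O(e^{-c\sqrt\ell})$.

Put $\iota=1$ in the balanced case and $\iota=0$ otherwise. The tails of $\zeta$ and $Z$ give

$$
\mathbb P(\zeta\sqrt Z>y)\sim c_*\,y^{-\nu}(\nu\log y)^\iota , \tag{13}
$$

where $c_*>0$ depends on the type. When $\nu\log y\sim\log L$, only a vanishing fraction of this probability comes from $\sqrt Z\le h^2$. Indeed, that part vanishes for $k=n$. Otherwise it is at most $Cy^{-\beta}\langle Z^{\beta/2};\sqrt Z\le h^2\rangle$, which is $O(y^{-\beta}\log h)$ for $\nu=\beta$ and $O(y^{-\beta}h^{2\beta})$ for $\nu<\beta$.

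Let $\omega=c_*\|\phi\|^\nu$ in good blocks and $\omega=0$ otherwise. Define $\Lambda$ by $\Lambda^\nu=B(\log L)^\iota\langle\omega\rangle$. We claim that

$$
cL(\log L)^\iota/\log^2h\ \le\ \Lambda^\nu\ \le\ Lh^C . \tag{14}
$$

The upper bound follows from $\|\phi\|\le h^2$. For the lower bound, place disjoint intervals $[x-d,x]$ of length $d=\lceil\log^2h\rceil$ in $[0,\ell/2]$. By Lemma 1, the norms of $1_{[x-d,x]}A_x$ are independent. Each exceeds $h$ with probability at least

$$\mathbb P(Z>h^2+1)-Ce^{-cd}\ge ch^{-\nu}.$$

So one of them does with probability at least $c\ell h^{-\nu}/d$. Independently, $\max_x\|\tilde A_x\|<h$ w.h.p., the maximum being over integers. The events $\max_x\|A^\circ_x\|>h/2$ and $\max_i\Gamma_i>h/2$ have the much smaller probability $O(\ell h^{-\nu-1})$. A block is therefore good with probability at least $c\ell h^{-\nu}/d$, which proves eq. (14).

Now use eq. (13) with $y=t\Lambda/\|\phi\|$. We may restrict to $\sqrt Z>h^2$. There the truncation of $\chi$ at the end of the block is immaterial, and the last factor in eq. (8) tends to one. For fixed $t>0$ and bounded $f$ we obtain

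$$
B\Big\langle f(\text{type},I(\phi))\,e^{-\kappa^2I(\chi)/2};\ \|R\|>t\Lambda\Big\rangle
=t^{-\nu}\,\frac{\langle\omega f\rangle}{\langle\omega\rangle}\Big(\frac\kappa{\sinh\kappa}\Big)^{1+\lambda}+o(1). \tag{15}
$$

(iv) *The term $G_<$.* Let $Y_i=X_i$ if $\|A_i\|,\|\tilde A_i\|<h$, and $Y_i=0$ otherwise. Then

$$\|G_<\|^2\le C\sum_iY_i^2,\qquad Y_i\le3h\Gamma_i^2\|P(i)\|.$$

Outside the balanced case, the moments of $\|P\|$ allow us to discard $G_<$.

In the balanced case, Lemma 2(a) gives $\mathbb P(Y_i>t)\le Ct^{-\beta}\log h$. Terms with $Y_i\le t/\sqrt{2\ell}$ contribute at most $t^2/2$ to the sum of squares. Use a union bound for the terms exceeding $t$ and Markov's inequality for the rest. This yields

$$
\mathbb P\Big(\sum_iY_i^2>t^2\Big)\le C\ell\,t^{-\beta}\log h\,\log\ell .
$$

Since $\log^4h=o(\log L)$, eq. (14) shows that $\|G_<\|>\eta\Lambda$ is negligible for each fixed $\eta>0$.

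When $\|R\|>\eta\Lambda$ a better bound holds. By step (iii) we may then assume $\|\tilde A'_\tau\|\ge h^2/2$. For $i<x$, the variables $\|\tilde A'_x\|$, $\Gamma_i$ and $\|P(i)\|$ are independent. Summing over $i$ and $x$ gives

$$
\mathbb P\big(\|G_<\|>t_L,\ \|\tilde A'_\tau\|\ge h^2/2\big)\le\ell^C(h/t_L)^\nu h^{-2\nu},
$$

so this event is negligible. Thus $G_<$ can be discarded in every block with $\|R\|>\eta\Lambda$.

(v) *Assembling the blocks.* Pass to a subsequence along which the $\omega$-weighted law of $(\text{type},I(\phi))$ converges to a law $\mu$, allowing the value $I=\infty$. By independence and eq. (15), the points $(\|R\|/\Lambda,\text{type},I(\phi),I(\chi))$ of the $B$ blocks converge to a Poisson process with intensity

$$\nu t^{-\nu-1}dt\otimes\mu\otimes\mathcal S_{1+\lambda}.$$

Its $J+1$ largest points are distinct and have independent marks.

Take $\hat u_j,\hat w_j$ to be the singular vectors of the $j$-th largest $R$, with suitable phases. By eqs. (11), (12) and step (iv), the Green function of the whole wire is within $O(t_L)$ of a block-diagonal operator having exactly these top singular vectors, with gaps of order $\Lambda$. Perturbation theory for singular vectors gives an error $O(t_L/\Lambda)=o(1/\log L)$. This proves (a).

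By eq. (6), the marks can asymptotically be read from $\psi_j$ itself. The type tells which of $|u_j|^2,|w_j|^2$ has the smaller median. The number $I(\phi)$ is the IPR of the left component, and $I(\chi)$ that of the right one. The symmetry (5) preserves the type and exchanges these two IPRs. Given the type, the right IPR has limiting law $\mathcal S_{1+\lambda}$ and is independent of the left. The left IPR must therefore have the same law. All subsequential limits agree, and (b) is proved for $\nu>0$.

It remains to prove the Proposition **for $\nu=0$**, where the blocks no longer decouple. Besides $F^\circ$, choose a uniform subspace $F^+\supset F'$ of dimension $n-k+1$. Let $P^\circ$ be the projection built from the pair $(F^\circ,F^+)$. Then

$$P(x)-P^\circ(x)=U(x)W(x)^*,\qquad DU=0,\quad D^*W=0,\quad W^*U=1.$$

Here $U(x)$ spans $F(x)\cap F^+(x)$, and we normalize $|U(0)|=1$. Equation (7) becomes

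$$
G(y,z)=-K(y,z)+G^\circ(y,z),\qquad K(y,z)=U(y)W(z)^*1_{y<z}.
$$

The kernel $G^\circ$ equals $G$ for $y>z$, and equals the Green function of the pair $(F^\circ,F^+)$ for $y<z$. Since $\lambda_{k-1}>0>\lambda_{k+1}$, Lemma 2(b) applies to both halves. Thus w.h.p. $\|G^\circ\|\le L^C$, and $1\le|U||W|\le L^C$ everywhere.

Lemma 1 at $x=L$ shows that $a(t)=L^{-1/2}\log|U(Lt)|$ is a standard Brownian motion. By the symmetry (5), $\log|W|$ also has Brownian increments. Moreover $L^{-1/2}\log|W(Lt)|=-a(t)+o(1)$ uniformly.

The singular vectors of $K$ are found from its exterior powers. Removing the unit vectors $U/|U|$ and $W/|W|$ makes $K$ a scalar kernel. On ordered arguments, its $j$-th exterior power has kernel

$$
\det[K(y_p,z_q)]=\prod_{p=1}^j|U(y_p)|\,|W(z_p)|\ \ 1_{\{y_1<z_1<y_2<\dots<y_j<z_j\}} \tag{16}
$$

almost everywhere. We are thus led to maximize

$$\Phi_j=\sum_{p=1}^j[a(y_p)-a(z_p)]\qquad\text{over}\qquad 0\le y_1\le z_1\le\dots\le z_j\le1.$$

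Brownian motion is nowhere monotone, so the maximum $\Phi_j^*$ strictly increases with $j$. It follows that the coordinates of a maximizer are distinct. They also avoid $0$ and $1$, which are not local extrema.

The maximizer is almost surely unique. To see this, take a smooth $g$ with $g(0)=0$. The maximum for $a+\epsilon g$ is convex in $\epsilon$, hence differentiable almost everywhere. By the Cameron–Martin theorem it is almost surely differentiable at zero. All maximizers then give the same value of $\sum_p[g(y_p)-g(z_p)]$, and countably many $g$ suffice to separate them.

Divide the wire into a fixed large number $B$ of equal blocks. With probability tending to one as $B\to\infty$, the $2j$ coordinates of the maximizer lie in the interiors of different blocks, for each $j\le J$. On the product of these blocks, the kernel (16) has rank one and norm $\exp[\sqrt L(\Phi_j^*+o(1))]$. By uniqueness and compactness, the rest is smaller by a factor $e^{-c\sqrt L}$. Here $c>0$ is a function of $a$, so its law does not depend on $L$.

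The two largest singular values of the exterior power are $\sigma_1\cdots\sigma_j$ and $\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}$, where $\sigma_i$ are those of $K$. With $\Phi_0^*=0$, we conclude that

$$
\sigma_j=e^{\sqrt L(\Phi^*_j-\Phi^*_{j-1}+o(1))},\qquad \sigma_{j+1}/\sigma_j\le e^{-c\sqrt L}.
$$

Furthermore, the span of the first $j$ left singular vectors is exponentially close to the span of the restrictions of $U$ to the blocks of $y_1,\dots,y_j$. These spans increase with $j$, and restrictions to different blocks are orthogonal. Each step therefore adds exactly one block, and the $j$-th singular vector is close to the normalized restriction $\hat u_j$ of $U$ to that block. The same argument gives $\hat w_j$ from $W$. Adding $G^\circ$, whose norm is polynomial, changes these vectors by an exponentially small amount. Letting $B\to\infty$ after $L\to\infty$ proves (a).

To prove (b), give each block fresh boundary subspaces and construct the corresponding $U_r,W_r,G^\circ_r$. These are independent for different blocks. The decomposition $1=U_rW_r^*+(1-P_r)+P_r^\circ$ gives

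$$
U(y)=c_rU_r(y)+G^\circ_r(y,x_-)U(x_-)-G^\circ_r(y,x_+)U(x_+),
$$

with $c_r=W_r^*U$ constant. At distance greater than $L^{2/3}$ from the block ends, both kernels are w.h.p. $O(e^{-cL^{2/3}})$, whereas $|U|$ varies only by a factor $e^{O(\sqrt L)}$. So $|U|=|c_rU_r|(1+o(1))$ there.

In the end zones, $\log|U|$ and $\log|U_r|$ vary by $o(\sqrt L)$ and lie below their block maxima by an amount of order $\sqrt L$. Hence $U$ on the block and $U_r$ have asymptotically the same IPR and the same rescaled logarithmic increments. The adjoint identity gives the same conclusion for $W$ and $W_r$.

Now fix a possible list of the $2J$ blocks carrying $\hat u_1,\hat w_1,\dots,\hat u_J,\hat w_J$. Form a Brownian path $\hat a$ by concatenating the rescaled increments of $-\log|W_r|$ on the listed $w$-blocks and those of $\log|U_r|$ on all other blocks. Then $\hat a=a+o(1)$ uniformly. By uniqueness of the maximizers, w.h.p. $a$ selects this list if and only if $\hat a$ does.

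By Lemma 3(b) and independence of the blocks, the $2J$ relevant IPRs are asymptotically independent with law $\mathcal S_1$, and are asymptotically independent of $\hat a$. Sum over the finitely many lists, use eq. (6), and let $B\to\infty$. This completes the proof of the Proposition. ∎

We can now return to the velocities. Given $\mathcal H$, the variables (4) are centred Gaussian. By eq. (6) and the disjointness of the supports, their covariance is

$$
\int|\psi_i|^2|\psi_j|^2\,dx=\tfrac14\,\delta_{ij}\,[I(u_j)+I(w_j)]+o(1).
$$

Averaging the Gaussian characteristic function by part (b) gives the main result.

**Theorem.** *Consider the wire defined above, with any $n\ge1$, $\beta\in\{1,2\}$ and $m\in\mathbb R$, and with independent uniform boundary subspaces of dimensions $k$ and $n-k$, where $\lambda_k\ge0\ge\lambda_{k+1}$. Let $\nu$ be given by eq. (3). For every fixed $J$ and real $\kappa_1,\dots,\kappa_J$,*

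$$
\lim_{L\to\infty}\Big\langle\exp\Big(i\sum_{j=1}^J\kappa_jv_j\Big)\Big\rangle=\prod_{j=1}^J\left[\frac{\kappa_j/2}{\sinh(\kappa_j/2)}\right]^{2+\nu}. \tag{17}
$$

Let us compare some special cases. At a Dyson singularity each of the two peaks contributes a logistic variable, with density $\pi/(2\cosh^2\pi v)$. Their sum has density

$$
\mathcal P(v)=\frac{\pi\,(\pi v\coth\pi v-1)}{\sinh^2\pi v},
$$

which is exactly the law found in [1] for a single exponentially localized state. For an undimerized wire, $m=0$, the law depends on the parity of the number of channels. The exponent in eq. (17) is $2$ for odd $n$ and $2+\beta$ for even $n$.

In general the limiting law has variance $(2+\nu)/12$ and excess kurtosis $6/[5(2+\nu)]$, so its shape alone determines the Griffiths exponent. The dependence on localization is opposite to that in ordinary wires. The kurtosis is largest where a Lyapunov exponent vanishes, and the rescaled law becomes Gaussian in the strongly localized limit $\nu\to\infty$.

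It would be interesting to test eq. (17) numerically on bipartite random banded matrices and weakly disordered hopping chains, where we expect it to hold after a change of scale. The crossover from eq. (17) to the law of [1], as the energy moves away from the band centre, remains open.
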